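# Tight Time–Accuracy Trade-offs for User Association in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider associating $M$ mobile users with $N$ edge servers so as to minimize the length of a round of hierarchical federated learning under equal bandwidth allocation. Gau, Wang and Liu solved this problem in polynomial time for $N=2$ and gave a heuristic for larger $N$. We determine how the cost of an approximation guarantee must grow with $N$. Up to polynomial factors, rounding the server loads gives ratio $\rho$ in time $Q^N$, where $Q=\lceil \log M/\log\rho\rceil$. We prove that time $Q^{o(N)}$ is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$, for all ratios from $1+M^{-o(1)}$ to $M^{1-\eta}$. For ratio $M^\theta$ we also identify the constant in the exponent, with no complexity assumption. If $1/\theta$ is not an integer, the optimal base of the exponential is $\lceil 1/\theta\rceil^{\sigma}$, where $\sigma$ is the exponent of CNF satisfiability with unrestricted clause width.

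## I. Introduction

In federated learning [1], many devices train a common model without sharing their data. Hierarchical federated learning (HFL) [2] places edge servers between the devices and the cloud. A round ends only when the last update has reached the cloud, so its length depends on which edge server each user joins. Under equal bandwidth allocation (EBA), each additional user of a server slows down all its other users.

Liu *et al.* [3] sent each user to the server with the best signal-to-noise ratio. Gau *et al.* [4] added users greedily, taking edge-to-cloud delays into account. Gau, Wang and Liu [5] introduced twin sorting dynamic programming (TSDP), which is optimal for $N=2$ servers and takes $O(M^3\log M)$ time for $M$ users. For $N\ge3$ they applied TSDP to pairs of servers and observed that the result can be suboptimal. We ask what guarantee any algorithm for $N$ servers can offer, and at what cost.

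TSDP tries every possible load of the first server. With $N$ servers one can try every load vector. If a ratio $\rho$ is acceptable, it is enough to try

$$Q=\lceil \log M/\log\rho\rceil \tag{1}$$

geometrically spaced loads per server. We show that this simple extension leaves little room for improvement. The contributions are as follows.

- We prove that its running time $Q^N$ cannot be reduced to $Q^{o(N)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, for ratios from $1+M^{-o(1)}$ to $M^{1-\eta}$ (Theorems 1 and 2).
- In particular, every constant ratio above 1 is attainable in time $N!$, whereas not even a polylogarithmic ratio is attainable in time $N^{o(N)}$.
- We prove unconditionally that ratio $M^\theta$ has the same exponential complexity as CNF satisfiability on $N\log\lceil1/\theta\rceil$ variables, whenever $0<\theta<1$ and $1/\theta$ is not an integer (Theorems 3 and 4). Thus, the ratios $M^{0.99}$ and $M^{0.51}$ have the same exponent, and that of $M^{0.49}$ is exactly $\log_2 3$ times as large.

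Section II reviews earlier work, and Section III fixes the model. Section IV analyzes load rounding. Section V builds the hard instances, which Section VI uses for the general lower bound. Section VII determines the exact exponent, and Section VIII concludes.

## II. Related Work

Dinh *et al.* [6] proved NP-hardness for a related routing problem in federated learning. The closest complexity results come from group activity selection. Darmann *et al.* [7] studied agents who accept an activity only up to a personal limit on its size, which is the deadline version of our problem. They proved NP-completeness, in one case from monotone 3-SAT, and gave an exact algorithm that enumerates $(M+1)^N$ load vectors [7, Theorems 4.2, 4.3 and 4.5].

For general approval sets, Eiben *et al.* [8] proved W[1]-hardness in the number of activities. Ganian *et al.* [9] encoded the vertices of a clique by group sizes. Rosner and Tamir [10] maximized the number of matched jobs under pair-dependent limits. Chakrabarty *et al.* [11] showed inapproximability within any factor for congestion games with general player-specific costs. In contrast, the affine latencies of [5] always admit ratio $M$. We know of no earlier bound that relates the ratio for this problem to the running time as a function of $N$.

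Bonnet *et al.* [12] obtained time–approximation trade-offs for graph problems, and Lokshtanov *et al.* [13] obtained $k^{\Omega(k)}$ bounds through permutation problems. Both relied on the Exponential Time Hypothesis, which preprints of 2026 refute [14]–[16]. We use neither that hypothesis nor its strong form. Like Chen *et al.* [17] and Molter [18], we derive running-time bounds from $\mathrm{FPT}\ne\mathrm{W}[1]$.

Several of our tools are borrowed. Theorem 1 is a routine combination of the enumeration in [7] with geometric rounding, as used for example by Lampis [19]. Cygan *et al.* [20] encoded truth assignments by balanced words in order to make constraints monotone. Lemma 3 adapts the width reduction of Schuler [21]. The priorities in Lemma 4 are related to proportional allocation [22], and certifying a count by hashing follows Stockmeyer [23]. The new ingredients are blocks of servers that preserve an encoding when overloaded by a factor $\rho$, and priorities that can be described with arbitrarily few bits per server.

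## III. System Models and Problem Formulation

We use the model of [5, Section III] for one round. Write $[n]=\{1,\dots,n\}$, and let $\log$ have base 2. There are $M\ge2$ users and $N$ edge servers. User $m$ computes for time $\alpha_m$ and needs time $\beta_{m,n}$ to upload to server $n$ over the full band. Server $n$ needs time $d_n$ to reach the cloud. All these numbers are nonnegative rationals.

If server $n$ has load $j$, the latency of user $m$ on it is

$$\ell_{m,n}(j)=\alpha_m+j\beta_{m,n}+d_n .$$

This function is nondecreasing, and

$$\ell_{m,n}(aj)\le a\,\ell_{m,n}(j),\qquad \forall a\ge1. \tag{2}$$

An association is a partition $A=(A_1,\dots,A_N)$ of $[M]$, with empty parts allowed. Its HFL latency is

$$y(A)=\max_{n\in[N]}\max_{m\in A_n}\ell_{m,n}(|A_n|).$$

Let $h^*=\min_A y(A)$. An algorithm has ratio $\rho$ if its output satisfies $y(A)\le\rho h^*$. The notation $O^*$ hides a polynomial in the input length.

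We use $\mathrm{FPT}\ne\mathrm{W}[1]$ in the following form: there is no function $f$ for which an algorithm decides in time $f(k)\nu^{O(1)}$ whether a $\nu$-vertex graph has a $k$-clique.

We also define two exponents. Both refer to randomized algorithms that succeed with probability at least $2/3$.

- $\sigma$ is the infimum of all $s\ge0$ such that satisfiability of CNF formulas on $u$ variables can be decided in time $O^*(2^{su})$. The number and width of the clauses are unrestricted.
- $e(\theta)$ is the infimum of all $s\ge0$ such that ratio $M^\theta$ can be attained in time $O^*(2^{sN})$.

In both definitions the hidden polynomial may depend on $s$. Clearly $0\le\sigma\le1$. The subexponential bounds for $k$-SAT in [14]–[16] concern fixed clause width, and we know of no proof that $\sigma<1$. Our theorems hold whatever its value is.

## IV. The Load Rounding Algorithm

For a positive integer $q$, let $V_q=\{\lfloor M^{a/q}\rfloor : a\in[q]\}$. Fix an optimal association $A^*$, and let $x_n^*$ be the smallest element of $V_q$ that is at least $|A_n^*|$. If $A_n^*$ is nonempty, then $x_n^*\le M^{1/q}|A_n^*|$. Hence, by (2),

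$$|A_n^*|\le x_n^*\quad\text{and}\quad \ell_{m,n}(x_n^*)\le M^{1/q}h^*,\qquad\forall n\in[N],\ m\in A_n^*. \tag{3}$$

The load rounding algorithm tries every $x\in V_Q^N$. Among the associations with $|A_n|\le x_n$ for all $n$, if there are any, it minimizes $\max_n\max_{m\in A_n}\ell_{m,n}(x_n)$. It returns the association of least latency found.

**Theorem 1:** For rational $\rho\ge1+1/M$, load rounding has ratio $\rho$ and takes time $O^*(Q^N)$. For fixed $\rho>1$, this is $O^*(N!)$.

*Proof:*

1. Since $M^{1/Q}\le\rho$, (3) shows that the iteration $x=x^*$ returns latency at most $\rho h^*$.

2. An iteration tests at most $MN$ thresholds, each by one maximum flow. The set $V_Q$ is computable in polynomial time because $Q\le M\lceil\log M\rceil$.

3. Finally, $Q^N\le N!\exp(Q)\le 3\,N!\,M^{1/\ln\rho}$. ∎

## V. The Rigid Block Construction

Fix a rational $\rho>1$. Our hard instances have $\alpha_m=d_n=0$ and are described by integer *tolerances* $\tau_{m,n}\ge0$. We set $\beta_{m,n}=1/\tau_{m,n}$ if $\tau_{m,n}>0$, and $\beta_{m,n}=2\rho$ otherwise. Then, for $a\in\{1,\rho\}$,

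$$y(A)\le a\iff |A_n|\le a\,\tau_{m,n},\quad\forall n\in[N],\ m\in A_n. \tag{4}$$

A single user can demand that one of several servers be lightly loaded, but it cannot demand a heavy load. We therefore group servers into blocks in which lowering one load forces another to rise.

Let $D$ be a positive integer. A *$(\rho,D)$-block* consists of:

- $b$ servers;
- a finite alphabet $V$ of positive integers, with largest letter $v_{\max}$;
- a nonempty code $C\subseteq V^b$ whose words all have the same coordinate sum;
- *filler* users with tolerances in $V\cup\{0\}$ on these servers and tolerance 0 elsewhere.

A placement of the fillers *fits* a word $x\in V^b$ if every filler placed on server $n$ has tolerance at least $x_n$ there. Comparing words coordinatewise, we require two properties.

**(B1)** For every $c\in C$, some placement fits $c$ and puts at most $c_n-D$ fillers on each server $n$.

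**(B2)** Let $x\in V^b$ and $x\le c\in C$. If some placement fits $x$ and puts at most $\rho x_n$ fillers on each server $n$, then $x=c$.

A *tuple system* consists of variables over a finite domain and a list of forbidden tuples. A tuple specifies values for a subset of the variables. A solution is an assignment that extends no forbidden tuple.

**Lemma 1:** Suppose we are given a $(\rho,D)$-block, a tuple system with $t$ variables over $C$ and at most $D-|V|^b$ tuples, and an integer $M\ge tbv_{\max}$. In time polynomial in $M$ and the length of $\rho$, one can construct an instance with exactly $M$ users and $tb+1$ servers such that $h^*\le1$ if the system has a solution, and $h^*>\rho$ otherwise.

*Proof:*

1. Take one copy of the block per variable. For a set $S$ of servers and a word $\zeta\in V^S$, define a *test user* as follows. Its tolerance on $n\in S$ is the largest letter below $\zeta_n$, or 0 if there is none. Its tolerance outside $S$ is 0.

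2. In each block, add a test user for every word $\zeta\in V^b$ such that $\zeta\not\le c$ for all $c\in C$. For each forbidden tuple, add a test user for the concatenation of its codewords on the corresponding blocks. Each server has positive tolerance for at most $D$ test users.

3. There are at most $tb(v_{\max}-D)$ fillers by (B1), and at most $tD$ test users. The total is at most $M$. Complete it to $M$ with users that have tolerance $M$ on one extra server and 0 elsewhere. All other users have tolerance 0 on the extra server.

4. Suppose the system has a solution, and let $x$ be the concatenation of its codewords. Place the fillers by (B1). For every test user $(S,\zeta)$ there is $n\in S$ with $x_n<\zeta_n$. For the first kind this holds by definition. For the second kind it holds because $x|_S$ and $\zeta$ are distinct and have equal sums. Place the test user on such a server. Each block server $n$ now has at most $x_n$ users, all with tolerance at least $x_n$. By (4), $h^*\le1$.

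5. Conversely, suppose $y(A)\le\rho$. For each block server, let $x_n$ be the smallest letter with $|A_n|\le\rho x_n$. By (4), this letter exists, and all users in $A_n$ have tolerance at least $x_n$. A test user $(S,\zeta)$ therefore sits on a server $n\in S$ with $x_n<\zeta_n$, so $x|_S\ne\zeta$.

6. By the tests of the first kind, the restriction of $x$ to any block is at most some codeword. By (B2), it equals that codeword. By the tests of the second kind, these codewords form a solution. ∎

We need two kinds of blocks. The first stores information in the orders of magnitude of the loads. The second stores it in the split of a fixed population between two servers.

**Lemma 2:** The following $(\rho,D)$-blocks exist.

(a) *Balanced block.* Let $H\ge2$ and $g\ge1$ be integers, $b=gH$ and $P=\binom{b}{g-1}$. The alphabet has $H$ letters, $C$ consists of all words in which each letter occurs $g$ times, and

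$$v_{\max}\le D(3Pb)^H\rho^{H-1}. \tag{5}$$

(b) *Twin block.* Let $F$ be a positive integer with $(\rho-1)F\le1/2$. The block has $b=2$, $|V|=|C|=F$ and $v_{\max}=8DF$.

*Proof:*

1. For (a), let $K=\lfloor2Pb\rho\rfloor+1\le3Pb\rho$. Take the letters $v_a=2PDK^{a-1}$ for $a\in[H]$, which gives (5). For each $a\ge2$ and each set $R$ of $g-1$ servers, create a group of $DK^{a-1}$ fillers. They have tolerance 0 on $R$ and $v_a$ on the rest of the block.

2. Given a codeword, put the whole group $(a,R)$ on a server outside $R$ with letter $v_a$. A server with letter $v_a$ receives at most $PDK^{a-1}=v_a/2\le v_a-D$ fillers. This proves (B1).

3. Consider $x$, $c$ and a placement as in (B2). Group $(a,R)$ uses only servers outside $R$ with $x_n\le v_a$. The servers with $x_n<v_a$ together hold at most $b\rho v_{a-1}<DK^{a-1}$ fillers. Hence, some server outside $R$ has letter $v_a$. Since $R$ is arbitrary, each of $v_2,\dots,v_H$ occurs at least $g$ times in $x$. The sum of $x$ is thus at least that of $c$, and $x\le c$ gives $x=c$.

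4. For (b), let $W=8D$, $V=\{jW:j\in[F]\}$ and $C=\{(jW,(F+1-j)W):j\in[F]\}$. Create $(F+1)W-2D$ fillers with tolerance $FW$ on both servers. Placing $c_n-D$ of them on server $n$ proves (B1).

5. If $x\le c$ and $x\ne c$, then $\rho(x_1+x_2)\le\rho FW\le FW+W/2$. This is less than the number of fillers, which proves (B2). ∎

## VI. The Lower Bound for Every Accuracy

The blocks store $\Omega(\log Q)$ bits per server in a form that survives a factor $\rho$. We use them to store the vertices of a clique.

**Theorem 2:** Fix $\eta\in(0,1)$. The following statements hold for deterministic algorithms.

(a) Let $\rho=\rho(M)$ be rational and computable in time polynomial in $M$. Suppose that $1<\rho\le M^{1-\eta}$ for large $M$, and that $Q=M^{o(1)}$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, ratio $\rho$ cannot be attained in time $O^*(Q^{o(N)})$.

(b) Unless $\mathrm{FPT}=\mathrm{W}[1]$, no ratio that is constant or polylogarithmic in $M$ can be attained in time $O^*(N^{o(N)})$.

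(c) Unless $\mathrm{P}=\mathrm{NP}$, ratio $M^{1-\eta}$ cannot be attained in polynomial time.

*Proof:*

1. We may assume that $\eta$ is rational and at most $1/2$. Consider a graph with $\nu$ vertices and a clique size $k\le\nu$. We may assume that $\nu$ exceeds a constant independent of $k$. Set

$$M=\nu^{\lceil16/\eta\rceil},\qquad D=\nu^6,\qquad \Lambda=\lceil\log M\rceil .$$

Note that $Q\ge2$. We first find a $(\rho,D)$-block with

$$|C|\ge Q^{b/6},\qquad |V|^b=\nu^{o(1)},\qquad v_{\max}\le DM^{1-\eta/2}. \tag{6}$$

2. Suppose $\rho\ge1+1/\Lambda$, so that $Q\le\Lambda^2$. Take the balanced block with $g=1$ and $b=H=\lceil Q^{1/3}\rceil$. Then $|C|=H!\ge H^{H/2}\ge Q^{b/6}$. Also,

$$|V|^b\le(3H)^H=2^{O(\Lambda^{2/3}\log\Lambda)}=\nu^{o(1)}.$$

If $H=2$, then $\rho^{H-1}\le M^{1-\eta}$. Otherwise $Q\ge9$, so $H-1\le(Q-1)/2$ and $\rho^{H-1}\le M^{1/2}$. In both cases (5) gives (6).

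3. Suppose instead that $\rho=1+\varepsilon$ with $\varepsilon<1/\Lambda$. Then $1/\varepsilon\le Q\le\Lambda\lceil1/\varepsilon\rceil\le2/\varepsilon^2$. Take the twin block with $F=\lfloor1/(2\varepsilon)\rfloor$. For large $\nu$ we have $Q^{1/3}\le F\le Q=\nu^{o(1)}$, which gives (6).

4. Let $r$ be the least integer with $|C|^r\ge\nu$. Since $|C|=\nu^{o(1)}$, we have $|C|^r\le\nu^2$, and $r\to\infty$ as $\nu\to\infty$. Fix a surjection from $C^r$ onto the vertices. Create $k$ groups of $r$ variables over $C$. For each pair of groups, forbid every pair of values that does not represent two distinct adjacent vertices. This system has at most $\binom k2\nu^4\le D-|V|^b$ tuples. It has a solution exactly when the graph has a $k$-clique.

5. By (6), $Q^{rb}\le|C|^{6r}\le\nu^{12}$. In particular, $rb\le12\log\nu\le\nu$. Hence, $krb\,v_{\max}\le\nu^8M^{1-\eta/2}\le M$. Lemma 1 yields an instance with exactly $M$ users and $N=krb+1$ servers, where

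$$Q^N\le\nu^{13k}. \tag{7}$$

An algorithm with ratio $\rho$ returns latency at most $\rho$ if and only if the clique exists.

6. Suppose this algorithm takes time $O^*(Q^{N\omega(N)})$ with $\omega(N)\to0$. Since $N\ge r\to\infty$, there is $\nu_0(k)$ such that $13k\,\omega(N)\le1$ whenever $\nu\ge\nu_0(k)$. For these $\nu$, (7) bounds the total time by $\nu^{O(1)}$, with an exponent independent of $k$. For smaller $\nu$, the time is bounded by a function of $k$. This proves (a).

7. An algorithm as in (b) has ratio $\rho=2^{\lfloor\sqrt{\log M}\rfloor}$ for large $M$. For this ratio, $Q\ge\sqrt{\log\nu}$. If $\nu\ge2^k$ is large, (7) gives $N\le13\log^2\nu\le Q^5$. On these instances $N^{o(N)}$ is at most $Q^{o(N)}$, so step 6 applies.

8. For (c), take a 3-CNF formula with $u$ variables and $L$ clauses. The balanced block with $H=2$ and $g=1$ has two codewords, so each clause becomes at most one forbidden tuple. Set $D=L+4$, $M=(144uD)^{\lceil1/\eta\rceil}$ and $\rho=\lceil M^{1-\eta}\rceil$. By (5), $2uv_{\max}\le144uDM^{1-\eta}\le M$. Lemma 1 completes the reduction. ∎

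Part (c) applies in particular to the greedy algorithm of [4] and to the three EBA phases of the TSDP-assisted algorithm of [5].

## VII. The Exact Exponent and the SAT-Assisted Algorithm

To determine $e(\theta)$, we need reductions to and from satisfiability that lose only an arbitrarily small fraction of the exponent. Both use the following form of width reduction [21]. A *box* in $\Gamma^t$ is a product $B_1\times\dots\times B_t$ with $B_i\subseteq\Gamma$.

**Lemma 3:** Fix a finite set $\Gamma$ and $\delta>0$, and let $w=\lceil\delta t\rceil$. Given $L$ boxes in $\Gamma^t$, one can construct at most $(L+1)^{|\Gamma|/\delta}$ tuple systems in time $O^*(|\Gamma|^w)$. Each system has at most $L|\Gamma|^w+t|\Gamma|$ tuples, each on at most $w$ variables. A point avoids all the boxes if and only if it solves at least one system.

*Proof:*

1. Maintain domains $\Gamma_i$, initially equal to $\Gamma$, and process the boxes in order. For the current box $B$, let $J=\{i:\Gamma_i\not\subseteq B_i\}$. If $|J|\le w$, forbid all tuples in $\prod_{i\in J}B_i$ and go to the next box.

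2. Otherwise, choose $J'\subset J$ of size $w$ and branch. The first branch forbids all tuples in $\prod_{i\in J'}B_i$ and goes to the next box. The second replaces $\Gamma_i$ by $\Gamma_i\cap B_i$ for $i\in J'$ and reconsiders $B$. When no box remains, forbid the values outside each $\Gamma_i$ and output the system.

3. At any node, consider the points of $\prod_i\Gamma_i$ that avoid the recorded tuples and the unprocessed boxes. Step 1 preserves this set, and step 2 splits it between the two branches. This proves the equivalence.

4. The second branch decreases $\sum_i|\Gamma_i|$ by at least $w$, so it is taken at most $|\Gamma|/\delta$ times on a path. A leaf is determined by the list of boxes at which it was taken. The stated bounds follow. ∎

By (5), an alphabet of $H$ letters costs only $H-1$ factors of $\rho$. When $\rho=M^\theta$, we can therefore afford $\lceil1/\theta\rceil$ letters, exactly as many as load rounding uses.

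**Theorem 3:** For every $\theta\in(0,1)$, we have $e(\theta)\ge\sigma\log\lceil1/\theta\rceil$.

*Proof:*

1. Let $H=\lceil1/\theta\rceil$. Choose a rational $\theta'\ge\theta$ with $\eta=1-(H-1)\theta'>0$. Suppose that ratio $M^\theta$ is attainable in time $O^*(2^{sN})$.

2. Fix $g$, and let $C$ be the balanced code of length $b=gH$, with its letters identified with $[H]$. Its size is the largest of at most $(b+1)^H$ multinomial coefficients that sum to $H^b$. Thus, $p=\lfloor\log|C|\rfloor$ satisfies $p/b\to\log H$ as $g\to\infty$. Fix a surjection $C\to\{0,1\}^p$.

3. Take a CNF formula with $u$ variables and $L$ clauses. Represent its assignments by points of $C^t$, where $t=\lceil u/p\rceil$. The points that falsify a given clause form a box. For fixed $\delta>0$, Lemma 3 gives polynomially many tuple systems. Set

$$D=H^b+L|C|^{\lceil\delta t\rceil}+t|C|=2^{O(\delta u)}\cdot O(u+L).$$

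4. Take the balanced block with $\rho=\lceil M^{\theta'}\rceil$. By (5), $tbv_{\max}=O(tD)\,M^{1-\eta}$. This is at most $M$ for a suitable $M=O((tD)^{1/\eta})$. Apply Lemma 1 to each system, run the assumed algorithm, and accept if some returned latency is at most $\rho$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $2/3$.

5. Each instance has $tb+1$ servers. The total time is therefore $O^*(2^{(sb/p+O(\delta))u})$, where the constant in $O(\delta)$ does not depend on $\delta$. Letting $\delta\to0$ and then $g\to\infty$ gives $\sigma\le s/\log H$. ∎

For the converse, we express the choice of a rounded load vector as a formula. Variables that record each user's server would be far too many. We instead let the users choose by a rule with a short description.

Fix an integer $q\ge2$, a number $\theta\in(1/q,1)$ and a rational $\varepsilon$ with $0<\varepsilon\le(\theta-1/q)/5$. Put

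$$z=\lceil M^\varepsilon\rceil,\qquad r=\lceil5/\varepsilon\rceil .$$

Assume for now that $M$ is sufficiently large and $N\le M^2$. Then

$$z\ge2(1+\ln N),\qquad z^r\ge M^5,\qquad rz^4\le M^{5\varepsilon}\le M. \tag{8}$$

Given a guess $T$ of $h^*$, user $m$ *accepts* a pair $(n,v)\in[N]\times V_q$ if $\ell_{m,n}(v)\le M^{1/q}T$. Under $x\in V_q^N$, the user accepts server $n$ if it accepts $(n,x_n)$.

An *exception list* is a sequence $E=(E_1,\dots,E_r)$ of subsets of $[N]$, each of size at most $N/z$. It defines the ranks

$$\pi(n,v)=\bigl|\{i\in[r]: v\le M/(2z^i)\ \text{ or }\ n\in E_i\}\bigr| .$$

Each user draws an independent uniformly random order of the servers. Under $x$, it *picks* the accepted server with the least rank $\pi(n,x_n)$, breaking ties by its order. Large servers are thus preferred, apart from a few exceptions.

**Lemma 4:** Let $T=h^*$, and let $x^*$ satisfy (3). There is an exception list for which, under $x^*$, the expected number of users that pick any server $n$ is at most $z^3x_n^*$.

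*Proof:*

1. Write $x^*(S)=\sum_{n\in S}x_n^*$ and $\kappa_i=MN/z^i$. We construct sets $[N]=S_0\supseteq S_1\supseteq\dots\supseteq S_r$ with $x^*(S_i)\le\kappa_i$ and

$$S_i=\{n:x_n^*\le\kappa_i/(2N)\}\cup E_i,\qquad\forall i\in[r].$$

The bound holds for $S_0$. Given $S_i$, let $U_i$ be the set of users that accept no server outside $S_i$. By (3), $A^*$ places all of them in $S_i$, so $|U_i|\le\kappa_i$.

2. Start with $S_{i+1}=\{n:x_n^*\le\kappa_{i+1}/(2N)\}$, which is contained in $S_i$, and with $E_{i+1}=\emptyset$. Each user in $U_i$ spreads one unit of mass evenly over the servers it accepts in $S_i\setminus S_{i+1}$, if there are any. While some server $n\in S_i\setminus S_{i+1}$ receives mass greater than $z^3x_n^*$, add it to both $S_{i+1}$ and $E_{i+1}$, and spread the mass again.

3. Sum the masses that the added servers had when they were added. A user that contributes $1/j$ to such a server has only $j-1$ servers left afterwards. Its total contribution is thus at most $1+1/2+\dots+1/N\le1+\ln N$. By (8),

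$$x^*(E_{i+1})\le\frac{(1+\ln N)\kappa_i}{z^3}\le\frac{\kappa_{i+1}}{2z}.$$

4. Every server in $E_{i+1}$ has $x_n^*>\kappa_{i+1}/(2N)$, so $|E_{i+1}|\le N/z$. The initial members of $S_{i+1}$ contribute at most $\kappa_{i+1}/2$ to $x^*(S_{i+1})$. Hence, $x^*(S_{i+1})\le\kappa_{i+1}$.

5. Since $\kappa_r<1$, the set $S_r$ is empty. Every server $n$ thus lies in some $S_i\setminus S_{i+1}$, and then $\pi(n,x_n^*)=i$. Only users in $U_i$ can pick $n$, and each does so with probability equal to its final mass on $n$ in step 2. These masses sum to at most $z^3x_n^*$. ∎

It remains to check the loads without counting. For each $v\in V_q$, give every user an independent uniformly random *$v$-label* in $[z^4v]$. Define two families of subsets of $V_q^N$.

- For each user, take the set of all $x$ under which it accepts no server.
- For each pair $(n,v)$ and each set of $r$ users with equal $v$-labels, take the set of all $x$ with $x_n=v$ under which all these users pick $n$.

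The sets of the first family are boxes. So are those of the second. Indeed, given $x_n=v$, a user picks $n$ exactly when it accepts $(n,v)$ and each other pair $(n',x_{n'})$ is either not accepted or less preferred. These are conditions on single coordinates. Altogether there are at most $M+NqM^r$ boxes.

**Algorithm 1. SAT-assisted association**

1. Draw the orders and the labels.
2. For every $T\in\{\ell_{m,n}(j):m,j\in[M],\ n\in[N]\}$ and every exception list, use a satisfiability algorithm to search for a vector $x$ outside all the boxes.
3. For each vector found, associate every user with the server it picks.
4. Return the association of least latency, or an arbitrary one if no vector was found.

**Theorem 4:** If $q\ge2$ is an integer and $1/q<\theta<1$, then $e(\theta)\le\sigma\log q$. Consequently, for every $\theta\in(0,1)$ such that $1/\theta$ is not an integer,

$$e(\theta)=\sigma\log\lceil1/\theta\rceil .$$

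*Proof:*

1. Fix $s>\sigma$ and a satisfiability algorithm with time $O^*(2^{su})$. By repetition and self-reduction, it finds a satisfying assignment of a satisfiable formula with probability at least $0.9$. Next fix a positive integer $b$, and then $\delta>0$.

2. An optimal association can be found in time $O^*(3^M)$ by adding servers one at a time and recording the best latency for each subset of users. We do this if $M\le\delta N$ or if $M$ is below a suitable constant. Otherwise $N\le M^2$ and (8) holds, and we run Algorithm 1.

3. Consider $T=h^*$ and the exception list of Lemma 4, which does not depend on the random choices. By (3), $x^*$ avoids the first family of boxes. Fix a server $n$ and a value of the $x_n^*$-label. The number of users that have this label and pick $n$ under $x^*$ is a sum of independent indicators, with total mean at most $1/z$. By a union bound over sets of $r$ users, it reaches $r$ with probability at most $z^{-r}\le M^{-5}$. There are at most $Nz^4M\le M^4$ choices of server and label. Hence, $x^*$ avoids all the boxes with probability at least $1-1/M$.

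4. Let $x$ be any vector that avoids these boxes. Every user picks a server, and server $n$ is picked by fewer than $rz^4x_n\le M^{5\varepsilon}x_n$ users. By (2) and the definition of acceptance, the latency is at most $M^{5\varepsilon}M^{1/q}h^*\le M^\theta h^*$.

5. To search for $x$, divide its coordinates into $t=\lceil N/b\rceil$ groups of size $b$, adding dummy coordinates if needed. The boxes remain boxes over $\Gamma=V_q^b$, and Lemma 3 gives polynomially many tuple systems. Encode each variable by $p=\lceil b\log q\rceil$ bits through a surjection onto $\Gamma$. A forbidden tuple becomes at most $2^{p\lceil\delta t\rceil}$ clauses. Each resulting formula has at most $(\log q+1/b)N+O(1)$ variables and $2^{O(\delta N)}M^{O(1)}$ clauses.

6. The number of exception lists is at most $2^{rN\mathsf h(1/z)}$, where $\mathsf h$ is the binary entropy function. Since $r$ is constant and $z\to\infty$, this is at most $2^{\delta N}$ for large $M$. The algorithm thus succeeds with probability at least $2/3$ in time

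$$O^*\bigl(2^{(s(\log q+1/b)+O(\delta))N}\bigr).$$

Letting $\delta\to0$, then $b\to\infty$, and then $s\to\sigma$ gives $e(\theta)\le\sigma\log q$.

7. If $1/\theta$ is not an integer, take $q=\lceil1/\theta\rceil$ and combine this bound with Theorem 3. ∎

At the breakpoints $\theta=1/q$, Theorems 1, 3 and 4 give

$$\sigma\log q\le e(1/q)\le\min\{\log q,\ \sigma\log(q+1)\}.$$

If $\sigma=1$, load rounding therefore has the optimal base for every $\theta\in(0,1)$. An improvement of that base at even one value of $\theta$ would give a $(2-\gamma)^u$-time algorithm, up to polynomial factors, for all CNF formulas and some $\gamma>0$.

## VIII. Conclusion

We have shown how far the two-server guarantee of TSDP can be extended. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the exponent $N\log Q$ of load rounding has the optimal order for ratios from $1+M^{-o(1)}$ to $M^{1-\eta}$. For ratios $M^\theta$ away from the breakpoints, the exponent equals that of CNF satisfiability multiplied by $\log\lceil1/\theta\rceil$.

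The hardness comes from equal bandwidth allocation. If the shares are free, as in the later phases of [5], user $m$ needs the share $\beta_{m,n}/(T-\alpha_m-d_n)$ of server $n$ to meet a deadline $T>\alpha_m+d_n$. This is scheduling on unrelated machines. For a feasible $T$, the rounding of Lenstra *et al.* [24] finds in polynomial time an association with total share at most 2 per server. Halving the shares gives latency at most $2T$.

Our bounds are worst-case statements about the affine latency model of [5] with arbitrary upload times, and they do not cover instances restricted by geometry. We leave open the exact value of $e(1/q)$ when $0<\sigma<1$, and the constant in the exponent $N\log N$ for constant ratios.
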